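\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lb}{\bar\lambda}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Randomized coupon calendars separate homophily from \\ preferential recruitment in respondent-driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Respondent-driven sampling (RDS) surveys a hidden population by giving each subject a few coupons with which to recruit acquaintances. Recruits often resemble their recruiters, either because the network joins similar people (homophily) or because recruiters choose similar people (preferential recruitment). Crawford, Aronow, Zeng and Li showed that the records of an RDS study only bound these effects, and existing remedies ask subjects to describe or name their contacts. In this paper, we prove that the two effects can be separated without such questions. It is enough to give each subject two coupons and to switch their validity on and off at random. We work in a continuous-time model in which every tie has its own unknown recruitment hazard, subject to positivity and smoothness bounds. We construct uniformly consistent estimators of recruitment preference and of the mixing of traits over all ties incident to the sample, including ties that no coupon crosses. The network may be any graph of bounded degree, the sampling fraction is arbitrary, and recruiters compete for shared contacts. Neither part of the design can be dropped: with one coupon, or with coupons that are always valid, pure homophily and pure preference can generate identical distributions of data. When hazards are constant and depend only on traits, and subjects have about $\Delta$ contacts, the minimax error from $n$ subjects is $\Delta/\sqrt n$ up to logarithmic factors.
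\\[1em]
\textbf{Keywords:} experimental design, hidden population, identification, link-tracing, minimax rate, social network
\end{abstract}

\section{Introduction}

Public health researchers often need to know whether infection or risk behavior is concentrated in parts of a social network. For stigmatized populations, the main source of data that follows this network is respondent-driven sampling (RDS), in which subjects pass coupons to their acquaintances \citep{Heckathorn1997}. Subjects do not have to identify anyone. The price of this privacy is that a tie is observed only if a coupon crosses it.

Similarity between recruiters and recruits therefore has two explanations. The network may join similar people, which is \emph{homophily}. Recruiters may also favor the similar people among their alters, which is \emph{preferential recruitment}. The first describes the population, while the second is a feature of the survey that biases the usual estimators \citep{Tomas2011}. \citet{Crawford2015} defined both quantities on the subgraph surrounding the sample. They showed that, outside degenerate cases, the data are compatible with more than one value of each. In their study of people who inject drugs in Hartford, the resulting bounds did not determine the sign of either quantity for any of three traits.

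Existing methods supply the missing information in three ways. The first asks subjects about the traits of their alters \citep{Lu2013,Beaudry2020,Reinoso2026}, which they may not know when the trait is infection status. The second collects lists of alters and lets the researcher choose among them \citep{Mouw2012,Visokay2026}, at a cost in privacy. The third reconstructs hidden ties from recruitment times \citep{Crawford2016,Chen2016}, but gives every tie the same waiting-time distribution and so excludes preference by assumption. Related work on a single epidemic cascade recovers conspicuous features such as hubs or a planted dense subgraph \citep{Mossel2024,Dreveton2026}. We know of no earlier consistent estimator of homophily for an arbitrary network with unknown preferences that does not use reports about alters.

In this paper, we show that a change to the coupons provides one. Each subject's coupons are valid during a random sequence of time slots. With two coupons per subject, one study then identifies both homophily and preferential recruitment (Theorem~\ref{thm:main}). We use no model for the network, and we allow a different unknown hazard function on every directed edge. The estimator counts ties whose hazards cannot be estimated individually and most of which may never be used. We also prove that identification fails with one coupon, and that it fails under the standard design even if waiting times are exponential and the whole population is sampled. Finally, we determine the sample size needed when preferences depend only on traits.

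Several ingredients are borrowed. The recruitment model generalizes that of \citet{Crawford2016}. Learning the size of a pool from the fall in its catch rate is the removal method of ecology \citep{Moran1951}, for which unequal catch rates are a known obstacle \citep{Link2003}. Counting unseen objects by polynomial approximation is familiar from species estimation \citep{Good1956,Wu2019}, and probing a system with products of random inputs is classical in engineering \citep{Lee1965}. The difficulty particular to RDS is that each pool yields only a few catches while an unknown set of competitors drains it. The randomization cancels their effect.

\section{Preliminaries}

\subsection{Basic assumptions}

\begin{assumption}\label{as:net}
The network is a finite simple undirected graph $G=(V,E)$, and vertex $i$ has a trait $Z_i\in\{0,1\}$. A nonempty set $M$ of seeds is enrolled at time $0$. Each subject receives $c$ coupons on enrollment and spends one on each recruitment. Nobody is enrolled twice.
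\end{assumption}

\begin{assumption}\label{as:haz}
Each ordered pair $(i,j)$ of neighbors has a hazard function $\lambda_{ij}(s)\ge0$. Suppose that $i$ was enrolled at time $t_i$, that $i$ holds a valid coupon at time $t$, and that $j$ is not yet enrolled. Then, given the past, $i$ recruits $j$ with hazard $\lambda_{ij}(t-t_i)$. No other recruitments occur.
\end{assumption}

\noindent The hazards may depend in any way on traits, tie strength, or unrecorded attributes. They need not be symmetric, and they may decay so that some coupons are never used. \citet{Crawford2016} treats the case in which they all equal one constant. Write $\lambda_{ij}=\lambda_{ij}(0)$.

\begin{assumption}\label{as:reg}
There are numbers $\eta\in(0,1/2]$ and $\lb_{ij}$ such that, for all neighbors $i,j$ and all $s\ge0$,
\[
\lambda_{ij}\ge\eta,\qquad \lambda_{ij}(s)\le\lb_{ij},\qquad |\lambda_{ij}(s)-\lambda_{ij}|\le\lb_{ij}\,s,\qquad \sum_{u:\{i,u\}\in E}(\lb_{iu}+\lb_{ui})\le1 .
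\]
\end{assumption}

\noindent The first inequality says that every tie could be used. For bounded degrees and uniformly bounded, uniformly Lipschitz hazards, the other three amount to choosing a short enough unit of time. We call $(G,Z,M,\lambda)$ a \emph{population}, and write $\mathcal P(\eta)$ for the populations that satisfy these assumptions. Their degrees are at most $1/(2\eta)$.

\subsection{Designs and observed data}

A \emph{design} is a rule that decides when each subject's coupons are valid, using the data observed so far and independent randomness. In the \emph{standard design} they are always valid.

\begin{defn}[Random calendars]
The time after $t_i$ is divided into consecutive slots of lengths $\delta_{i1},\delta_{i2},\ldots$, each exponential with mean one. Slot $\ell$ has a uniform sign $\varepsilon_{i\ell}\in\{-1,1\}$, and the coupons of $i$ are valid in that slot if and only if $\varepsilon_{i\ell}=1$. All lengths and signs are drawn independently.
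\end{defn}

Number the subjects in order of enrollment, seeds first. Researchers observe each subject's recruiter, enrollment time, trait, degree and calendar, although our estimators do not use degrees. For $n\ge\max\{2,|M|\}$, the sample $V_R$ consists of the first $n$ subjects, or of all subjects if recruitment dies out earlier. Under random calendars the study continues for $1/16$ of a time unit after the $n$th enrollment. Each subject recruits at rate at most one, so the expected total enrollment is at most $e^{1/16}n<1.07n$.

\section{Definitions and inferential targets}

As in \citet{Crawford2015}, the targets are properties of the augmented subgraph $G_{SU}$, which consists of all edges with at least one end in $V_R$. We leave out edges between two seeds. Let $S_i$ be the set of neighbors of $i$ that are not enrolled at time $t_i$. Each edge of $G_{SU}$ occurs exactly once as a pair $i\in V_R$, $j\in S_i$.

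\subsection{Homophily}

\begin{defn}[Mixing table]
For $a,b\in\{0,1\}$, let
\[
e_{ab}=\sum_{i\in V_R:\,Z_i=a}|\{j\in S_i:Z_j=b\}|,\qquad h^*=\frac{e_{00}+e_{11}}{\sum_{a,b}e_{ab}} .
\]
\end{defn}

\noindent Thus $h^*$ is the share of ties in $G_{SU}$ that lie within a group. The table also determines the assortativity coefficient of \citet{Newman2003}. The correlation $h$ of \citet{Crawford2015} compares these tie counts with a baseline that involves the numbers of unsampled alters of each trait. We do not estimate those two numbers.

\subsection{Preferential recruitment}

Let $W_i=\sum_{j\in S_i}\lambda_{ij}$. If $i$ recruits immediately after enrollment, the recruit is $j$ with probability $\lambda_{ij}/W_i$. Under uniform recruitment this probability would be $1/|S_i|$.

\begin{defn}[Recruitment preference]
With sums over $i\in V_R$ for which $S_i\ne\emptyset$, let
\[
p_i=\sum_{j\in S_i:\,Z_j=Z_i}\left(\frac{\lambda_{ij}}{W_i}-\frac1{|S_i|}\right),\qquad p^*=\frac{\sum_i|S_i|W_i\,p_i}{\sum_i|S_i|W_i}.
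\]
\end{defn}

\noindent Here $p_i$ is the deviation from proportional recruitment used by \citet{Crawford2015}. Their parameter $p$ averages it over realized recruitments. We evaluate it at enrollment, and weight subjects by recruitment rate and number of available alters. If every subject treats all alters alike then $p^*=0$, whatever the homophily.

Both targets can be written in terms of the power sums
\[
R^{(k)}_{ab}=\sum_{\substack{i\in V_R\\ Z_i=a}}\ \sum_{\substack{j\in S_i\\ Z_j=b}}\lambda_{ij}^k,
\qquad
Q^{(k)}_{abb'}=\sum_{\substack{i\in V_R\\ Z_i=a}}\ \sum_{\substack{j,j'\in S_i,\ j\ne j'\\ Z_j=b,\ Z_{j'}=b'}}\lambda_{ij}^k\lambda_{ij'} .
\]
Indeed $e_{ab}=R^{(0)}_{ab}$, and
\begin{equation}\label{eq:p}
p^*=\frac{\sum_a\big(Q^{(0)}_{a,1-a,a}-Q^{(0)}_{a,a,1-a}\big)}{\sum_{a,b,b'}Q^{(0)}_{abb'}+\sum_{a,b}R^{(1)}_{ab}} .
\end{equation}

\section{Identification}

\citet{Crawford2015} ask which values are logically compatible with one data set. With a probability model for recruitment, we can ask whether a large study makes the wrong values implausible.

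\begin{defn}[Identification]
A target is identified under a design if, for each $\eta$, it has an estimator whose error on the event $|V_R|=n$ tends to zero in probability as $n\to\infty$, uniformly over populations in $\mathcal P(\eta)$ with $|M|\le n/2$.
\end{defn}

We first show that the model does not give identification by itself.

\begin{prop}\label{prop:twins}
Suppose that $c=1$ and the design is arbitrary, or that $c\ge2$ and the design is standard. For each $n$ there are two random populations in $\mathcal P(1/40)$, each with one seed, that generate the same distribution of observed data. The event $|V_R|=n$ has probability at least $10/11$. On that event, $(h^*,p^*)$ converges in probability to $(3/4,0)$ in the first population and to $(1/2,p_0)$, with $p_0\ge3/16$, in the second. Hence neither target is identified.
\end{prop}

One might hope to rescue the standard design by assuming exponential waiting times and sampling everyone. Competition between recruiters defeats this as well.

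\begin{prop}\label{prop:census}
There is $\eta>0$ such that, for each $n$ divisible by $7$, there are two random populations in $\mathcal P(\eta)$ with the following properties. Both have $n$ vertices, one seed, maximum degree three and constant hazards. Under the standard design with any $c\ge2$, everyone is enrolled and the two distributions of observed data are the same. As $n\to\infty$, $h^*$ converges in probability to different limits in the two populations.
\end{prop}

Our main result is that random calendars remove these ambiguities on every network. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\begin{theorem}\label{thm:main}
Let $c\ge2$ and use random calendars. The estimators of Section~\ref{sec:est}, which do not depend on $\eta$, satisfy
\[
\frac1n\Big(\E(\hat e_{ab}-e_{ab})^2\Big)^{1/2}\le\frac C\eta\exp\Big(-\frac\eta4\sqrt{\log n}\Big)
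\]
for every population in $\mathcal P(\eta)$ and all $a,b$. If $|M|\le n/2$, then also
\[
\E\Big[\big(|\hat h-h^*|+|\hat p-p^*|\big)\,\ind{|V_R|=n}\Big]\le\frac C{\eta^2}\exp\Big(-\frac\eta4\sqrt{\log n}\Big).
\]
In particular, homophily and preferential recruitment are both identified.
\end{theorem}

\noindent All proofs appear in Appendix 1. The bounds do not involve the population size, the clustering or mixing time of $G$, or the positions of the seeds. Their convergence is slow, and Section~\ref{sec:app} gives nearly parametric rates for narrower classes of hazards.

\section{Estimation by calendar contrasts}\label{sec:est}

Making a short slot valid lowers the chance that $i$ recruits nobody in it by about $W_i$ times its length. After $i$ has recruited $j$, the corresponding factor is $W_i-\lambda_{ij}$. Contrasts over several slots measure products of these factors, and a binomial sum then eliminates $W_i$.

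A \emph{word} is a sequence $\omega\in\{\circ,0,1\}^k$ with at most one letter other than $\circ$ among its first $k-1$ letters. Let $B_i(\omega)$ be the event that, for every $\ell\le k$, subject $i$ recruits nobody in slot $\ell$ if $\omega_\ell=\circ$, and otherwise recruits exactly one person in that slot, whose trait is $\omega_\ell$. For a set $S$ of neighbors of $i$, let $v_S$ equal $1$ on the empty word, and define
\begin{equation}\label{eq:v}
v_S(\circ\,\omega)=-\Big(\sum_{j\in S}\lambda_{ij}\Big)v_S(\omega),\qquad
v_S(b\,\omega)=\sum_{j\in S:\,Z_j=b}\lambda_{ij}\,v_{S\setminus\{j\}}(\omega).
\end{equation}
Note that $|v_S|\le1$. Let $\HH_i$ be the history up to the enrollment of $i$, excluding the calendar of $i$. When $i$ and $k$ are fixed, we write $\delta_\ell=\delta_{i\ell}$, $\varepsilon_\ell=\varepsilon_{i\ell}$ and $T=\delta_1+\cdots+\delta_k$. The next two results assume random calendars and $c\ge2$.

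\begin{prop}\label{prop:contrast}
For a word $\omega$ of length $k$, let
$\Phi(\delta)=\E\big[2^k\varepsilon_1\cdots\varepsilon_k\,\ind{B_i(\omega)}\mid\HH_i,\delta_1,\ldots,\delta_k\big]$. Then
\[
\left|\frac{\Phi(\delta)}{\delta_1\cdots\delta_k}-v_{S_i}(\omega)\right|\le6k2^k\,T .
\]
\end{prop}

\noindent Competitors do not appear in the leading term. Only outcomes with an attempt by $i$ in every slot survive the contrast, and interference with those attempts costs a further factor of order $T$.

\begin{prop}\label{prop:var}
Let $X_i$ be a function of $Z_i$ and of the calendar, recruitment times and recruits' traits of subject $i$ during $[t_i,t_i+1/16]$. If $|X_i|\le H$ for all $i$, then
\[
\E\Big(\sum_{i\in V_R}\big(X_i-\E[X_i\mid\HH_i]\big)\Big)^2\le5nH^2 .
\]
\end{prop}

Set $q=\lceil\sqrt{\log n}/4\rceil$ and $\tau=16^{-q}$. For a word of length $k$, define the score
\begin{equation}\label{eq:score}
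X_i(\omega)=x_{ik}\,\ind{B_i(\omega)},\qquad x_{ik}=\frac{2^k(2k)!}{\tau^{2k}}\,e^{T}\,\ind{T\le\tau}\,\varepsilon_1\cdots\varepsilon_k .
\end{equation}
Proposition~\ref{prop:contrast} makes its conditional mean close to $v_{S_i}(\omega)$. If $\omega'$ is empty or a single trait, then \eqref{eq:v} and the binomial theorem give
\begin{equation}\label{eq:binom}
\begin{split}
\sum_{r=0}^{k-1}(-1)^r\binom{k-1}r v_{S_i}\big(\circ^r\,b\,\circ^{k-1-r}\omega'\big)
&=\sum_{j\in S_i:\,Z_j=b}\lambda_{ij}\big(W_i+(\lambda_{ij}-W_i)\big)^{k-1}v_{S_i\setminus\{j\}}(\omega')\\
&=\sum_{j\in S_i:\,Z_j=b}\lambda_{ij}^k\,v_{S_i\setminus\{j\}}(\omega').
\end{split}
\end{equation}
Two coupons therefore give access to every positive power of the hazards. For $k\ge1$, let
\[
\hat R^{(k)}_{ab}=\sum_{i\in V_R:\,Z_i=a}\ \sum_{r=0}^{k-1}(-1)^r\binom{k-1}rX_i\big(\circ^r\,b\,\circ^{k-1-r}\big),
\]
and define $\hat Q^{(k)}_{abb'}$ by appending $b'$ to each word. To reach the power zero, we approximate $1$ on $[\eta,1]$ by $1-(1-\lambda)^q$, which has no constant term:
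\[
\hat e_{ab}=\sum_{k=1}^q(-1)^{k-1}\binom qk\hat R^{(k)}_{ab},\qquad
\hat Q^{(0)}_{abb'}=\sum_{k=1}^q(-1)^{k-1}\binom qk\hat Q^{(k)}_{abb'} .
\]
We obtain $\hat h$ and $\hat p$ by substituting these estimates in the definition of $h^*$ and in \eqref{eq:p}. Ratios are truncated to $[-1,1]$, and set to zero if the denominator is not positive. Appendix 2 describes the computation.

\section{Application: exponential waiting times}\label{sec:app}

\subsection{Narrow bounds from two moments}

When hazards do not change with time, the bias of the scores can be removed by extrapolation.

\begin{prop}\label{prop:rootn}
Let $c\ge2$, use random calendars, and suppose $\lambda_{ij}(s)=\lambda_{ij}$ for all $i,j,s$. There are estimators $\tilde R^{(k)}_{ab}$, $k=1,2$, such that on every network
\[
\Big(\E\big(\tilde R^{(k)}_{ab}-R^{(k)}_{ab}\big)^2\Big)^{1/2}\le C\sqrt n\,\log^8n .
\]
If $e_{ab}>0$ and the hazards from trait $a$ to trait $b$ are within a factor $\rho$ of each other, then
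\[
\frac{(R^{(1)}_{ab})^2}{R^{(2)}_{ab}}\le e_{ab}\le\frac{(\rho+1)^2}{4\rho}\,\frac{(R^{(1)}_{ab})^2}{R^{(2)}_{ab}} .
\]
\end{prop}

\noindent For example, twofold variation within a pair of traits gives bounds whose ratio is $9/8$, however strong the preference between traits.

\subsection{Trait-based preferences}

Call a population \emph{trait-based} if $\lambda_{ij}(s)=\theta_{Z_iZ_j}$ for four constants $\theta_{ab}$. This is a continuous-time version of the model of \citet{Tomas2011}. The preference weight of group $0$ is $w=\theta_{00}/\theta_{01}$, and group $1$ is treated in the same way. Now
\[
\theta_{ab}=R^{(2)}_{ab}/R^{(1)}_{ab},\qquad e_{ab}=(R^{(1)}_{ab})^2/R^{(2)}_{ab},
\]
so Proposition~\ref{prop:rootn} gives plug-in estimators $\tilde h$ and $\tilde w$.

For an integer $\Delta\ge1$, let $\mathcal T(\Delta)$ consist of the trait-based populations in $\mathcal P(1/(12\Delta))$. Their degrees are at most $6\Delta$. Let $\mathcal E$ be the event that $e_{ab}\ge n\Delta/12$ for all $a,b$, so that each kind of tie is well represented.

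\begin{prop}\label{prop:minimax}
Fix $c\ge2$.
\begin{enumerate}
\item[(a)] Use random calendars, and let $t\ge1$ satisfy $r:=Ct\Delta n^{-1/2}\log^8n\le1$. For every population in $\mathcal T(\Delta)$,
\[
\Pr\big(\mathcal E,\ |\tilde h-h^*|+|\log\tilde w-\log w|>r\big)\le t^{-2}.
\]
\item[(b)] There are $\kappa>0$ and $\Delta_0$, depending only on $c$, such that the following holds for $\Delta\ge\Delta_0$ and $n\ge\Delta^2$. Take any design and stopping rule that, on every population in $\mathcal T(\Delta)$, enroll at least $n$ subjects unless recruitment becomes impossible, and at most $2n$ on average. For every estimator $\check h$, some population in $\mathcal T(\Delta)$ has
\[
\Pr\big(\mathcal E,\ |\check h-h^*|\ge\kappa\Delta/\sqrt n\big)\ge1/3 .
\]
The same holds for estimators of $\log w$.
\end{enumerate}
\end{prop}

\noindent Random calendars are thus optimal, up to logarithmic factors, even among adaptive designs. Accuracy $\epsilon$ requires about $\Delta^2/\epsilon^2$ subjects.

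\section{Discussion}

Propositions~\ref{prop:twins} and~\ref{prop:census} strengthen the warning of \citet{Crawford2015} about conventional RDS studies. Recruitment times, exact degrees and unlimited sample size do not in general resolve the ambiguity. Theorem~\ref{thm:main} shows that a different design does resolve it, with no further disclosure by subjects. The trait is needed only for people who enroll, so it can be a laboratory result unknown to their recruiters.

The substantive assumption is Assumption~\ref{as:haz}. An opportunity to recruit that falls in an invalid slot must be lost rather than postponed, and recruiting one alter must not change the hazards toward the others. This is most plausible when coupons change hands at chance encounters, for example with electronic coupons that can be transferred only while unlocked. Subjects who plan around their calendars would violate it.

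Our results concern identification and rates. The constants are large, the estimators have not been tried on data, and we do not know the optimal rate in the setting of Theorem~\ref{thm:main}. Proposition~\ref{prop:minimax} shows that part of the cost is unavoidable. For a rough sense of scale, the Hartford study had $527$ subjects with mean degree $8.5$, and $8.5/\sqrt{527}\approx0.37$. This suggests that precise estimates without reports about alters would need considerably larger studies.

\section*{Appendix 1: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:twins}]
Let $G$ be the rooted tree of depth $n$ in which every internal vertex has four children. The root is the seed and has trait $0$. Take $\lb_{ij}=1/10$, and let the hazards from children to parents, which are never used, equal $1/10$.

Suppose $c=1$. In the first population, three children of each internal vertex share its trait, and all downward hazards equal $1/20$. In the second, two children share its trait and have hazard $3/40$, and the other two have hazard $1/40$. In both, a valid coupon goes to the same group at rate $3/20$ and to the other group at rate $1/20$. The data therefore have the same law under any design. We take the design not to withhold the only coupon forever, since otherwise the sample is never completed. Then $|V_R|=n$, and $(h^*,p^*)$ equals $(3/4,0)$ and $(1/2,1/4)$ respectively.

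Now suppose $c\ge2$ and the design is standard. Let each child share its parent's trait independently with probability $\pi$. Give each downward edge the hazard of the defective distribution function $z(1-e^{-s/10})$. This hazard starts at $z/10$, decreases, and has derivative at most $1/400$ in absolute value. In the first population take $\pi=3/4$ and $z=1/2$. In the second take $\pi=1/2$, with $z=3/4$ within groups and $z=1/4$ between groups. Both belong to $\mathcal P(1/40)$.

In both populations, a child shares its parent's trait and has waiting time at most $s$ with probability $\frac38(1-e^{-s/10})$. For the other trait the probability is $\frac18(1-e^{-s/10})$. Children with infinite waiting time are never observed, so the data have the same law. Recruitment is a branching process with offspring $\min\{c,\mathrm{Bin}(4,1/2)\}$. Its extinction probability is at most $1/11$, the smaller root of $16s=1+4s+11s^2$.

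The numbers $N_i$ of same-trait children of successive subjects are independent $\mathrm{Bin}(4,\pi)$ variables, so $h^*\to\pi$. In the first population $p^*=0$. In the second, $|S_i|W_ip_i=N_i(4-N_i)/20$ has mean $3/20$ and $|S_i|W_i$ has mean $16/20$, so $p^*\to3/16$.

A uniformly consistent estimator would remain consistent under each random population. This is impossible, because it has the same law under both.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:census}]
A \emph{block} is a path on vertices $1,\ldots,7$ with traits $0,0,0,0,1,1,1$, together with one of the chord sets
\[
F_1=\{\{1,3\},\{5,7\}\},\qquad F_2=\{\{1,5\},\{3,7\}\}.
\]
Both sets give the same degrees. The chords of $F_1$ lie within groups and those of $F_2$ lie between groups. Join vertex $7$ of each block to vertex $1$ of the next, with hazard $1/12$ in each direction. The seed is vertex $1$ of the first block. No subject has more than two unenrolled neighbors, so the coupon limit never binds.

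Timed from the enrollment of vertex $1$, the histories of different blocks are independent. A history consists of an order $o=(o_1,\ldots,o_7)$ with $o_1=1$, a recruiter $r_k$ of each $o_k$ with $k\ge2$, and waiting times $s_1,\ldots,s_6$. Let $x$ be the vector of hazards on ordered pairs in the block, with zeros for non-edges. The history has density
\[
f(x)=\prod_{k=2}^7x_{r_ko_k}\ \exp\Big(-\sum_{k=1}^6s_k\Lambda^o_k(x)\Big),\qquad \Lambda^o_k(x)=\sum_{a\le k<b}x_{o_ao_b}.
\]
We regard $f$ as a function of all real vectors $x$. Let $x^0$ equal $1/12$ on path pairs and zero elsewhere. We will represent the law of the bare path $x^0$ as a signed mixture of blocks with chord set $F$, for each $F\in\{F_1,F_2\}$.

For each order $o$, there is a vector $d_o$ that equals $1$ on the four ordered pairs of $F$, vanishes on the other non-path pairs, and has $\Lambda^o_k(d_o)=0$ for all $k$. To see this, let $\chi_a\in\mathbb R^6$ be the indicator of $\{1,\ldots,a-1\}$. For $a<b$, coordinate $(o_a,o_b)$ contributes the vector $\chi_b-\chi_a$ to $\Lambda^o$. The path is connected, so the vectors contributed by path pairs span all differences $\chi_b-\chi_a$, and hence span $\mathbb R^6$. The path coordinates can therefore cancel the contribution of the chords.

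Fix a small $\xi>0$ and let $\mathsf T_og(x)=g(x+\xi d_o)$. For a history with order $o$, the function $t\mapsto f(x+td_o)$ is a polynomial of degree at most six, so $(I-\mathsf T_o)^7f=0$. The shifts commute, so $\prod_o(I-\mathsf T_o)^7$ annihilates the density of every history, as well as constants. Expanding this product at $x^0$ gives a finitely supported signed measure $\mu_F$ of total mass one such that
\[
f(x^0)=\int f(x)\,\mu_F(dx)\qquad\text{for every history.}
\]
Each support point is $x^0$ plus a nonempty sum of vectors $\xi d_o$. For small $\xi$, its path coordinates and its coordinates on $F$ lie in $[\xi,1/6]$, and the rest vanish. It thus describes a block with chord set $F$ that satisfies Assumption~\ref{as:reg} with $\eta=\xi$.

Taking positive and negative parts, the measures $\mu_{F_1}^++\mu_{F_2}^-$ and $\mu_{F_1}^-+\mu_{F_2}^+$ have a common mass $m$ and give the same integral to every $f$. Divide them by $m$ to obtain two distributions of blocks. They generate the same law of histories, but their probabilities of $F_1$ differ by $1/m$. Draw the $n/7$ blocks independently from one or from the other. The data have the same law. There are asymptotically nine edges per block, so the limits of $h^*$ differ by $2/(9m)$.
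\end{proof}

\paragraph{A Poisson construction.}
The next two proofs use a graphical construction in the manner of \citet{Harris1972}. Give each ordered pair $(i,j)$ of neighbors a Poisson process of \emph{attempts} with rate $\lb_{ij}$ and uniform marks $U\in[0,1]$. An attempt \emph{passes at age $s$} if $U\lb_{ij}\le\lambda_{ij}(s)$. An attempt at time $t$ is a recruitment if $i$ holds a valid coupon, $j$ is not enrolled, and the attempt passes at age $t-t_i$.

Give each vertex a first sign, and a rate-one Poisson process marked with uniform signs. Its points after enrollment are the slot boundaries. All these inputs are independent. Formally, $\HH_i$ consists of all marked points up to time $t_i$ and the first signs of subjects $1,\ldots,i-1$. By the strong Markov property, given $\HH_i$ and $t_i<\infty$, the later points and the remaining first signs have their original joint law.

\begin{proof}[Proof of Proposition~\ref{prop:contrast}]
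Condition on $\HH_i$ and $\delta$, and put $\Pi=\delta_1\cdots\delta_k$. Add dummy attempts, which have no effect, so that $i$ makes attempts at total rate one. Holding all other inputs fixed, let
\[
\Gamma=\sum_{\varepsilon\in\{-1,1\}^k}\varepsilon_1\cdots\varepsilon_k\,\ind{B_i(\omega)\text{ occurs under }\varepsilon}.
\]
Then $\Phi(\delta)=\E\Gamma$ and $|\Gamma|\le2^k$. If some slot has no attempt by $i$, its sign has no effect and $\Gamma=0$. The probability that every slot has an attempt is at most $\Pi$. The event $A_1$ that every slot has exactly one has probability $e^{-T}\Pi$. Thus the complement of $A_1$ contributes at most $2^kT\Pi$ in absolute value.

Given $A_1$, the targets $j_1,\ldots,j_k$ and marks of the attempts are independent across slots and independent of their times. Each attempt has target $j$ and passes at age zero with probability $\lambda_{ij}$. Define $\Gamma_0$ like $\Gamma$, but for the following idealized process. In slot $\ell$, subject $i$ recruits $j_\ell$ if and only if $\varepsilon_\ell=1$, the attempt passes at age zero, $j_\ell\in S_i$, and $i$ has not already recruited $j_\ell$.

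For each attempt, the probability that its verdicts at its true age and at age zero differ is at most $\sum_j\lb_{ij}T\le T$. The probability that another vertex makes an attempt on its target during the $k$ slots is also at most $T$. Outside these events, for every $\varepsilon$, the real and idealized recruitments of $i$ agree up to and including the second one. If the second occurs before slot $k$, then $B_i(\omega)$ fails in both processes. Otherwise they agree in all $k$ slots. Hence $\Pr(\Gamma\ne\Gamma_0\mid A_1)\le2kT$.

We claim that $\E[\Gamma_0\mid A_1]=v_S(\omega)$ for any initial pool $S$, and argue by induction on $k$. If the first attempt does not pass or its target is not in $S$, then the two values of $\varepsilon_1$ cancel. Otherwise it passes with some target $j\in S$, which has probability $\lambda_{ij}$. If $\omega=\circ\,\omega'$, only $\varepsilon_1=-1$ contributes, and the conditional mean is $-v_S(\omega')$. If $\omega=b\,\omega'$, only $\varepsilon_1=1$ contributes, and the conditional mean is $\ind{Z_j=b}v_{S\setminus\{j\}}(\omega')$. Summing over $j$ gives \eqref{eq:v}. Altogether,
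\[
|\Phi(\delta)/\Pi-v_{S_i}(\omega)|\le2^kT+2^{k+1}\cdot2kT+(1-e^{-T})\le6k2^kT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $Y_i=X_i-\E[X_i\mid\HH_i]$, with $Y_i=0$ if there is no $i$th subject. For subjects $i\le j$ we have $\E[Y_iY_j\mid\HH_j]=\operatorname{Cov}(X_i,X_j\mid\HH_j)$. Fix $j$ and condition on $\HH_j$.

Call an edge \emph{open} if it carries an attempt in either direction during $(t_j,t_j+1/16]$. Edges are open independently, and the probabilities at any vertex sum to at most $1/16$. Counting self-avoiding paths shows that the open cluster $\mathcal C_v$ of any vertex $v$ has $\E|\mathcal C_v|\le\sum_{m\ge0}16^{-m}=16/15$. For $i\le j$, the variable $X_i$ is determined by $\mathcal C_i$ and the inputs on its vertices and edges in this time window.

Reveal $\mathcal C_j=K$ and all inputs in the window on vertices of $K$ and edges meeting $K$. This determines $X_j$ and leaves the law of the other inputs unchanged. For $i\notin K$, the conditional law of $X_i$ is therefore the unconditional law of $X_i^K$, the value obtained by deleting the window's attempts on edges meeting $K$. For a fixed set $K$, we have $X_i^K=X_i$ unless $\mathcal C_i$ meets $K$. So the conditional mean of $X_i$ differs from $\E X_i$ by at most
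\[
2H\sum_{v\in K}\Pr(i\in\mathcal C_v).
\]
This bound is trivially true for $i\in K$ as well. Its sum over $i$ is at most $2H|K|\cdot16/15$. Multiplying by $|X_j|\le H$ and averaging gives
\[
\sum_{i\le j}|\operatorname{Cov}(X_i,X_j\mid\HH_j)|\le2H^2(16/15)^2 .
\]
Hence $\E(\sum_{i\le n}Y_i)^2\le4(16/15)^2nH^2\le5nH^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The slot lengths have joint density $e^{-T}$, and $\int_{T\le\tau}\delta_1\cdots\delta_k\,d\delta=\tau^{2k}/(2k)!$. By \eqref{eq:score} and Proposition~\ref{prop:contrast}, a word of length $k$ satisfies
\[
\big|\E[X_i(\omega)\mid\HH_i]-v_{S_i}(\omega)\big|\le6k2^k\tau,\qquad |X_i(\omega)|\le(4k/\tau)^{2k}.
\]
All words used have length at most $q+1$, and $\tau\le1/16$. By Proposition~\ref{prop:var}, the $L^2$ norm of $n^{-1}\sum_{i\in V_R:Z_i=a}(X_i(\omega)-v_{S_i}(\omega))$ is at most
\[
\zeta=6(q+1)2^{q+1}16^{-q}+\sqrt{5/n}\,\big(4(q+1)16^q\big)^{2q+2}.
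\]
The absolute coefficients of the words in $\hat e_{ab}$ sum to $\sum_{k=1}^q\binom qk2^{k-1}\le3^q$. By \eqref{eq:binom}, replacing every $X_i(\omega)$ by $v_{S_i}(\omega)$ turns $\hat e_{ab}$ into
\[
\sum_{i\in V_R:\,Z_i=a}\ \sum_{j\in S_i:\,Z_j=b}\big(1-(1-\lambda_{ij})^q\big),
\]
which is within $n\eta^{-1}e^{-\eta q}$ of $e_{ab}$. The $L^2$ error of $\hat e_{ab}/n$ is thus at most $\eta^{-1}e^{-\eta q}+3^q\zeta$. The same bound holds for $\hat Q^{(0)}_{abb'}/n$, because $0\le v_S(b')\le1$, and for $\hat R^{(1)}_{ab}/n$.

The first term of $3^q\zeta$ is $12(q+1)(3/8)^q\le Ce^{-q/2}$. The logarithm of the second is
\[
2q^2\log16+O(q\log(q+1))-\tfrac12\log n=\big(\tfrac18\log16-\tfrac12+o(1)\big)\log n,
\]
so that term is at most $Cn^{-1/8}\le Ce^{-q/2}$. Since $\eta\le1/2$ and $q\ge\sqrt{\log n}/4$, the first assertion follows.

For the ratios, suppose $|x|\le y$ and $y>0$. The truncated ratio $\hat x/\hat y$ is within $4(|\hat x-x|+|\hat y-y|)/y$ of $x/y$. This is trivial if $|\hat y-y|\ge y/2$, and otherwise follows from $\hat y\ge y/2$. When $|V_R|=n$, the recruitment edges alone give $\sum_i|S_i|\ge n-|M|\ge n/2$. So the denominators of $h^*$ and $p^*$ are at least $n/2$ and $\eta n/2$, which proves the second assertion.
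\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rootn}]
By \eqref{eq:binom}, only the words $b$, $b\,\circ$ and $\circ\,b$ are needed. We show that their contrasts are analytic in $T$, uniformly over networks, and then extrapolate to $T=0$.

Fix $i$. Condition on $\HH_i$ and on the first signs of any later seeds. Let $\sigma$ record, for each vertex other than $i$, whether it is enrolled and, if so, its number of coupons and its current sign. While the coupons of $i$ are invalid, $\sigma$ is a finite Markov chain, with generator $A$ say. Define operators
\[
Wf(\sigma)=\sum_{j\text{ unenrolled}}\lambda_{ij}f(\sigma),\qquad
J_bf(\sigma)=\sum_{j\text{ unenrolled},\ Z_j=b}\lambda_{ij}\,\E f(\sigma^j),
\]
where the sums run over neighbors of $i$, and $\sigma^j$ is $\sigma$ with $j$ enrolled and given a uniform sign. Sum over the sign $\varepsilon$ of a slot of length $\delta$, with weight $\varepsilon$. The letters $\circ$ and $b$ contribute, respectively, the operators
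\[
e^{\delta(A-W)}-e^{\delta A}=\delta\int_0^1e^{\delta y(A-W)}(-W)e^{\delta(1-y)A}\,dy
\quad\text{and}\quad
\delta\int_0^1e^{\delta y(A-W)}J_b\,e^{\delta(1-y)(A-W)}\,dy .
\]
Here we used that $i$ still holds a coupon after one recruitment. Write $\delta_\ell=Tu_\ell$. Then $\Phi(\delta)/(\delta_1\cdots\delta_k)$ is the average over $y\in[0,1]^k$ of
\begin{equation}\label{eq:prod}
\Big(\prod_{\ell=1}^ke^{Tu_\ell y_\ell L_\ell}\,O_\ell\,e^{Tu_\ell(1-y_\ell)L'_\ell}\Big)1\,(\sigma),
\end{equation}
with $L_\ell,L'_\ell\in\{A,A-W\}$ and $O_\ell\in\{-W,J_0,J_1\}$. At $T=0$ this equals $v_{S_i}(\omega)$.

We use a standard locality estimate. Let $\|f\|_r$ be the infimum of $\sum_\alpha\|f_\alpha\|_\infty$ over decompositions $f=\sum_\alpha f_\alpha$ into functions of at most $r$ coordinates. Any $r$ coordinates are affected by sign renewals of total rate at most $r$, and by edges whose hazards sum to at most $r$. Each corresponding term of $A$ involves at most one further coordinate. Therefore $\|Af\|_{r+1}\le4r\|f\|_r$, and
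\[
\|Of\|_{r+1}\le\|f\|_r,\qquad \|Lf\|_{r+1}\le4(r+1)\|f\|_r
\]
for each of the operators $O$ and $L$ above. A product of $k$ operators $O$ and $m$ operators $L$, applied to $1$, thus has supremum norm at most $4^m(k+m)!/k!$. The multipliers of $T$ in \eqref{eq:prod} sum to one, so the coefficient of $T^m$ is a combination of such products with nonnegative weights summing to $1/m!$. It is bounded by $4^m\binom{k+m}m\le2^k8^m$.

Let $g(T)$ be the average of \eqref{eq:prod} over $y$ and over $u\sim\mathrm{Dirichlet}(2,\ldots,2)$. Then $g(0)=v_{S_i}(\omega)$. Put $D=\lceil\log_2n\rceil$. On $[0,1/16]$, the function $g$ is within $2^{k+1-D}$ of its Taylor polynomial of degree $D-1$.

Let $I=[1/(16(D^2+1)),\,1/16]$, and let $\phi$ be the increasing affine map of $I$ onto $[-1,1]$, so that $\phi(0)=-1-2/D^2$. With $P_m$ the Legendre polynomials, set
\[
K(T)=\frac{\ind{T\in I}}{|I|}\sum_{m<D}(2m+1)P_m(\phi(0))P_m(\phi(T)).
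\]
By orthogonality, $\int KP=P(0)$ for every polynomial $P$ of degree less than $D$. We have $|P_m|\le1$ on $[-1,1]$ and $|P_m(\pm\cosh t)|\le e^{mt}$ for $t\ge0$. Since $1+2/D^2\le\cosh(2/D)$, it follows that $|K|\le e^2D^2/|I|$. Define
\[
\tilde X_i(\omega)=2^k(2k-1)!\,e^T\,T^{1-2k}K(T)\,\varepsilon_1\cdots\varepsilon_k\,\ind{B_i(\omega)}.
\]
The measure $\delta_1\cdots\delta_k\,d\delta$ is the product of $T^{2k-1}dT/(2k-1)!$ and the Dirichlet law of $u$. So the conditional mean of $\tilde X_i(\omega)$ is $\int Kg$, which is within $CD^2/n$ of $v_{S_i}(\omega)$. This remains true after averaging over the first signs of later seeds. Also $|\tilde X_i(\omega)|\le CD^{4k}\le CD^8$. Define $\tilde R^{(k)}_{ab}$ like $\hat R^{(k)}_{ab}$, using these scores. Proposition~\ref{prop:var} gives the error bound.

The lower bound on $e_{ab}$ is the Cauchy--Schwarz inequality, and the upper bound is Kantorovich's. For the latter, suppose the hazards lie in $[x,\rho x]$. Summing $(\lambda_{ij}-x)(\rho x-\lambda_{ij})\ge0$ gives
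\[
(\rho+1)xR^{(1)}_{ab}\ge R^{(2)}_{ab}+\rho x^2e_{ab}\ge2x\big(\rho\,e_{ab}R^{(2)}_{ab}\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
(a) On $\mathcal E$ we have $R^{(1)}_{ab}\ge R^{(2)}_{ab}\ge n/(12^3\Delta)$. Apply Proposition~\ref{prop:rootn} and Chebyshev's inequality, with $C$ large. Outside an event of probability $t^{-2}$, all eight estimates then have relative error at most $r/100$ on $\mathcal E$. The formulas for $\tilde h$ and $\tilde w$ give the claim.

(b) Let $\Delta\ge2c$. Take the rooted tree of depth $n$ with $\Delta$ children at each internal vertex. The root is the seed and has a uniform trait. Each child shares its parent's trait independently with probability $\pi$. Hazards equal $\alpha$ within groups and $\beta$ between groups. Put $\lambda=1/(8\Delta)$ and $\gamma=5\kappa\Delta/\sqrt n$, where $\kappa\le1/10$, so that $\gamma\le1/2$. We compare
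\[
\mathbb P_0:\ \pi=\tfrac12,\ \ \alpha=\beta=\lambda;
\qquad
\mathbb P_1:\ \pi=\frac{1+\gamma}2,\ \ \alpha=\frac\lambda{1+\gamma},\ \ \beta=\frac\lambda{1-\gamma}.
\]
Every resulting population belongs to $\mathcal T(\Delta)$.

Measure each subject's time $x$ only while that subject's coupons are valid. The \emph{record} of a subject consists of the $c$ smallest waiting times $x_1<\cdots<x_c$ of its children, each marked ``same'' or ``different''. Leaves have empty records. Under any design, the data are a function of the seed's trait, the records of enrolled subjects, and independent randomness.

Under $\mathbb P_0$, each remaining child produces each mark with hazard $\lambda/2$. Under $\mathbb P_1$ we have $\pi\alpha=(1-\pi)\beta=\lambda/2$, so the two hazards are $(\lambda/2)e^{z_1(x)}$ and $(\lambda/2)e^{z_2(x)}$, where
\[
z_1(x)=-\log\big(\pi+(1-\pi)e^{-(\beta-\alpha)x}\big),\qquad z_2(x)=-\log\big(\pi e^{(\beta-\alpha)x}+1-\pi\big).
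\]
Both satisfy $|z|\le(\beta-\alpha)x$ and $z\le\log2$, so $e^z-1-z\le(\beta-\alpha)^2x^2$. Let $N(x)$ count the arrivals before $x$. By the likelihood formula for counting processes \citep{Andersen1993}, the Kullback--Leibler divergence between the two laws of a record is
\[
\E_0\int_0^{x_c}(\Delta-N(x))\frac\lambda2\sum_{y=1}^2\big(e^{z_y(x)}-1-z_y(x)\big)\,dx
\le\frac{\Delta\lambda}3(\beta-\alpha)^2\,\E_0x_c^3\le\frac{Cc^3\gamma^2}{\Delta^2}.
\]
The last step uses $\beta-\alpha\le\gamma/(3\Delta)$ and the fact that $x_c$ is a sum of $c$ independent exponential variables with rates at least $1/16$.

Reveal the records in order of enrollment. Whether there is a next subject is determined by the earlier records, the seed's trait and the design's randomness, and that subject's children have not yet been examined. By the chain rule, the divergence between the laws of the data is at most $2n\cdot Cc^3\gamma^2/\Delta^2=50Cc^3\kappa^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/10$.

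Let $n_a$ be the number of subjects in $V_R$ with trait $a$, and let $B$ be the observable event $\min(n_0,n_1)\ge0.4n$. Under $\mathbb P_0$ the subjects' traits are independent and uniform, so $\mathbb P_0(B)\ge0.95$ when $\Delta_0$ is large. Under either law, $e_{aa}-\pi\Delta n_a$ is a sum of $n$ martingale differences with variances at most $\Delta/4$. Thus
\begin{equation}\label{eq:conc}
|e_{aa}-\pi\Delta n_a|\le\gamma n\Delta/50\qquad(a=0,1)
\end{equation}
fails with probability at most $1250/(\gamma^2n\Delta)=50/(\kappa^2\Delta^3)$, which is at most $0.05$ when $\Delta_0$ is large. Since $e_{a0}+e_{a1}=\Delta n_a$, the events $B$ and \eqref{eq:conc} together imply that every $e_{ab}$ is at least $0.09n\Delta$, so that $\mathcal E$ holds, and that $|h^*-\pi|\le\gamma/25$.

Let $F=\{\check h<1/2+\gamma/4\}$. Then $\mathbb P_0(F^c\cap B)+\mathbb P_1(F\cap B)\ge0.85$. After intersecting each event with \eqref{eq:conc}, the sum is at least $0.75$. So under one of the two laws, with probability more than $1/3$, the event $\mathcal E$ holds and
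\[
|\check h-h^*|\ge\gamma/4-\gamma/25\ge\kappa\Delta/\sqrt n .
\]
This probability is an average over trait assignments, so some fixed assignment does at least as badly. For $\log w$ the two values differ by at least $2\gamma$, and the same argument applies with their midpoint as the threshold.
\end{proof}

\section*{Appendix 2: Computing the estimates}

Few scores in Section~\ref{sec:est} are nonzero. Start all estimates at zero, and do the following for each $i\in V_R$ who recruited someone. Let $a=Z_i$, and suppose the first recruit had trait $b$ and arrived in slot $r+1$. For each $k=r+1,\ldots,q$ such that $i$ made no other recruitment in the first $k$ slots:
\begin{enumerate}
\item Set $u=(-1)^{k-1+r}\binom qk\binom{k-1}r$, and add $u\,x_{ik}$ to $\hat e_{ab}$.
\item If $k=1$, add $x_{i1}$ to $\hat R^{(1)}_{ab}$.
\item If $i$ recruited exactly one person in slot $k+1$, with trait $b'$, add $u\,x_{i,k+1}$ to $\hat Q^{(0)}_{abb'}$.
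\end{enumerate}
This takes $O(n\sqrt{\log n})$ arithmetic operations and involves no search over compatible subgraphs.

\end{document}
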